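# Sparse Semi-Oblivious Routing on Low-Degree Networks:

Claude

*Autonomous unpublished manuscript*

## A Borodin–Hopcroft Theorem for Several Paths

**Abstract.** An $\alpha$-sparse semi-oblivious routing fixes at most $\alpha$ paths for each pair of vertices and chooses among them after seeing the demand. Zuzic ⓡ Haeupler ⓡ Roeyskoe showed that such routings can be $\tilde O(n^{O(1/\alpha)})$-competitive on $\{0,1\}$-demands. Their lower bound uses a purpose-built graph of very high degree. It leaves open whether two paths per pair could already be polylog-competitive on a hypercube or an expander.

We prove that in *every* $n$-vertex graph of maximum degree $\Delta$, every $\alpha$-sparse routing has congestion $\Omega(n^{1/(\alpha+1)}/\Delta)$ on some permutation. This extends the classical single-path bound to all $\alpha$. For $\alpha\le \log n/(4\log\log n)$, we determine the optimal worst-case permutation congestion of the hypercube up to an absolute constant:
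$$\Theta\Big(\big(n/\log^2 n\big)^{1/(\alpha+1)}\Big).$$

We also prove two further limits. For $\alpha\ge2$, sampling the paths independently from any oblivious routing gives congestion $\Omega(n^{1/\alpha}/\Delta)$ with high probability. So for constant $\alpha\ge 2$, sampling is polynomially worse than optimal on the hypercube. For completion time, a polylogarithmic ratio requires $\Omega((\log n/\log\log n)^2)$ paths per pair on worst-case graphs, which matches the known upper bound.

## 1 Introduction

We study how well a network can route when each pair of vertices may use only a few paths chosen in advance.

> *An undirected $n$-vertex graph is given, and we install at most $\alpha$ paths from each source to each destination. An adversary who sees these paths picks a permutation of the vertices. We then send each packet along its installed paths, with full knowledge of the permutation. How small can we keep the load of the busiest edge?*

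The case $\alpha=1$ is classical. Borodin and Hopcroft [BH85] showed that one path per pair fails in every low-degree network. Kaklamanis, Krizanc and Tsantilas [KKT91] sharpened the bound to $\Omega(\sqrt n/\Delta)$, where $\Delta$ is the maximum degree, and matched it on the hypercube.

For $\alpha\ge2$ the choice of paths can adapt to the demand. This is *semi-oblivious routing* [HKL07], which is used in traffic engineering with values such as $\alpha=4$ [KYY+18]. Zuzic ⓡ Haeupler ⓡ Roeyskoe [ZHR23] proved that adaptivity helps greatly. For integral routing of $\{0,1\}$-demands, $\alpha$ paths sampled from a good oblivious routing are $n^{O(1/\alpha)}$-competitive when $\alpha=o(\log n/\log\log n)$. With $O(\log n/\log\log n)$ paths the ratio is polylogarithmic. The hypercube is their leading example.

Their lower bound, roughly $n^{1/(2\alpha)}/\alpha$, holds on two large stars joined through a few middle vertices. Unlike the Borodin–Hopcroft bound, it says nothing about well-connected networks. To our knowledge, no polynomial lower bound was known on the hypercube even for $\alpha=2$.

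### 1.1 Our Results and Consequences

We show that every $\alpha$-sparse routing, on every graph, has congestion $\Omega(n^{1/(\alpha+1)}/\Delta)$ on some permutation. The paths may be arbitrarily long, packets may be split fractionally, and the hidden constant does not depend on $\alpha$. A refinement of the bound is tight up to a constant factor on hypercubes and de Bruijn graphs for $\alpha\le\log n/(4\log\log n)$.

**Consequence: Hypercubes and Expanders Need as Many Paths as Worst-Case Graphs.** A polylogarithmic competitive ratio requires $\Omega(\log n/\log\log n)$ paths per pair on hypercubes and on all bounded-degree expanders. The sparsity in [ZHR23] is therefore optimal on these networks. With four paths, the best possible worst-case permutation congestion of the hypercube is $\Theta(n^{1/5}/\log^{2/5}n)$.

**Consequence: Independent Sampling Wastes a Path.** For $\alpha\ge 2$, independent sampling has congestion $\Omega(n^{1/\alpha}/\Delta)$ with high probability, whichever oblivious routing is sampled. On the hypercube, two sampled paths are thus asymptotically no better than the best single path. Two well-chosen paths achieve $O(n^{1/3})$. Our construction lets each source reuse the same $\alpha$ random intermediate vertices for all of its destinations.

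**Consequence: Completion Time Needs Quadratically More Paths.** To be competitive in congestion plus dilation, [ZHR23] install a separate set of paths for each length scale, which squares the sparsity. We show that this is necessary on worst-case graphs.

**Technical Challenges.** With one path per pair, a single overloaded edge proves the lower bound. With several paths, packets can avoid that edge. We must instead find a set of edges that meets *all* paths of many pairs, and these pairs must have distinct sources and destinations. A random edge set does block many pairs, but they may share a few endpoints. We handle this by constructing fractional vertex covers of the blocked pairs that change little when an edge is added.

**Paper organization.** Section 2 states the results, Section 3 discusses related work, and Section 4 fixes notation. Section 5 proves the main lower bound. Sections 6 and 7 treat independent sampling and completion time. Section 8 gives the matching upper bounds, with one proof deferred to Appendix A.

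## 2 Technical Discussion

### 2.1 Overview of Concepts

**Definition 2.1 (Path System).** A *path system* $\mathcal P$ gives a nonempty set $P(s,t)$ of simple $(s,t)$-paths for every ordered pair $s\ne t$. It is *$\alpha$-sparse* if $|P(s,t)|\le\alpha$ for all pairs.

**Demands and Congestion.** A *permutation demand* is a set $M$ of ordered pairs $(s,t)$, $s\neq t$, in which no source and no destination repeats. A *fractional* routing of $M$ on $\mathcal P$ splits one unit among the paths of $P(s,t)$ for each $(s,t)\in M$. An *integral* routing picks one path per pair. The *congestion* of a routing is the largest total weight on an edge.

Let $\mathrm{cong}_{\mathbb R}(\mathcal P,M)$ and $\mathrm{cong}_{\mathbb Z}(\mathcal P,M)$ be the least fractional and integral congestion, and put
$$K_{\mathbb R}(\mathcal P)=\max_M \mathrm{cong}_{\mathbb R}(\mathcal P,M),\qquad K_{\mathbb Z}(\mathcal P)=\max_M \mathrm{cong}_{\mathbb Z}(\mathcal P,M).$$
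Our lower bounds hold for $K_{\mathbb R}$ and our upper bounds for $K_{\mathbb Z}$, so each applies in both models.

**Competitive Ratio.** The competitive ratio of $\mathcal P$ is the largest ratio, over nonempty permutation demands, of the best cost on $\mathcal P$ to the best integral cost on unrestricted paths. A lower bound on this ratio also holds for larger classes of demands and against the fractional optimum. The default cost is congestion. The *completion time* of a routing is its congestion plus its *dilation*, the length of the longest path it uses.

**Samples.** An *oblivious routing* $R$ gives a distribution $R(s,t)$ over simple $(s,t)$-paths for each pair. As in [ZHR23], an *$\alpha$-sample* of $R$ draws $\alpha$ paths from every $R(s,t)$, with all draws independent.

### 2.2 Formal Overview of Results

Graphs are simple and connected, with $n\ge2$ vertices. Hidden constants are absolute unless we say otherwise.

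**Every Network.** Our main result is the following.

**Theorem 2.2.** Let $G$ have $n$ vertices and maximum degree $\Delta$, and let $\Lambda=\log_{\Delta+1}n$. For every $\alpha\ge1$, every $\alpha$-sparse path system $\mathcal P$ on $G$ satisfies
$$K_{\mathbb R}(\mathcal P)=\Omega\left(\frac{\Lambda}{\Delta}\Big(\frac n{\Lambda^2}\Big)^{1/(\alpha+1)}\right).$$
In particular, $K_{\mathbb R}(\mathcal P)=\Omega(n^{1/(\alpha+1)}/\Delta)$.

**Tight Bounds.** Throughout the paper, write
$$F=\big(n/\log^2 n\big)^{1/(\alpha+1)}.$$

**Theorem 2.3.** Let $n=2^d$ and $\alpha\ge1$.

1. On the $n$-vertex hypercube, every $\alpha$-sparse path system has $K_{\mathbb R}=\Omega(F)$, and some $\alpha$-sparse path system has $K_{\mathbb Z}=O(F+\log^3n)$.
2. On the $n$-vertex de Bruijn graph, the corresponding bounds are $\Omega(F\log n)$ and $O(F\log n+\log^3 n)$.

In both cases the bounds match for $\alpha\le\log n/(4\log\log n)$.

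De Bruijn graphs have degree at most four, so Theorem 2.2 is optimal for bounded-degree graphs in this range. For larger $\alpha$, the additive term leaves a polylogarithmic gap. The upper bounds concern only congestion on permutation demands.

**Corollary 2.4.** On hypercubes, and on graphs of bounded degree and constant edge expansion, every $\alpha$-sparse path system has competitive ratio $\Omega(F)$. For expanders, the constant depends on the degree and the expansion. On these graphs a polylogarithmic ratio requires $\alpha=\Omega(\log n/\log\log n)$.

**Independent Sampling.** Samples obey a stronger lower bound.

**Theorem 2.5.** Let $G$ have $n$ vertices and maximum degree $\Delta$, let $R$ be any oblivious routing on $G$, and let $\alpha\ge2$. With probability at least $1-2^{-n}$, an $\alpha$-sample $\mathcal P$ of $R$ has $K_{\mathbb R}(\mathcal P)=\Omega(n^{1/\alpha}/\Delta)$.

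**Completion Time.** Here the lower bound is for a specific graph.

**Theorem 2.6.** For all $\alpha\ge1$ and $n\ge 2$, there is an $n$-vertex graph on which every $\alpha$-sparse path system has completion-time competitive ratio
$$\Omega\big(n^{1/(2\lfloor\sqrt\alpha\rfloor+1)}\big),$$
even if it may route fractionally.

A polylogarithmic ratio on all graphs therefore needs $\Omega((\log n/\log\log n)^2)$ paths, which matches [ZHR23, Lemma 2.8]. Also, [ZHR23, Lemma 2.9] achieves ratio $n^{O(1/a)}$ with $a^2$ paths when $a=o(\log n/\log\log n)$. Hence the optimal worst-case ratio is $n^{\Theta(1/\sqrt\alpha)}$ for $\alpha=o((\log n/\log\log n)^2)$.

## 3 Related Work

**Routing on Hypercubes.** The closest predecessors of Theorems 2.2 and 2.3 are the single-path bounds of [BH85, KKT91]. Our Lemma 5.4 is a variant of their counting argument. Valiant and Brebner [VB81] avoid the single-path barrier by routing through random intermediate vertices, and our construction builds on this idea. Krizanc, Peleg and Upfal [KPU88] study how much randomness oblivious routing needs. Cole et al. [CMM+98] obtain very low congestion on butterfly-like networks by letting each packet choose between two random routes. Their permutation is independent of those routes, whereas our adversary sees them.

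**Semi-Oblivious Routing.** Hajiaghayi, Kleinberg and Leighton [HKL07] prove an $\Omega(\log n/\log\log n)$ lower bound on the competitive ratio with polynomially many paths, on grids and series-parallel graphs. The trade-off for few paths is due to [ZHR23]. Our exponent $1/(\alpha+1)$ exceeds their $1/(2\alpha)$ for every $\alpha\ge2$. Section 7 is a multi-scale version of their two-star example. Their completion-time routings rely on hop-constrained oblivious routing [GHZ21] and are used in the deterministic local routing of Haeupler et al. [HPR+24].

**Techniques.** Making an optimizer stable by adding a strongly convex regularizer is a standard idea. For its use in matching problems, see Kumabe and Yoshida [KY23] and Liu, Velegkas, Yoshida and Zhou [LVYZ24]. The way we add edges to a random set resembles the encoding argument of Alweiss, Lovett, Wu and Zhang [ALWZ21].

## 4 Formal Notation

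**Graphs.** We write $G=(V,E)$ and $m=|E|$. Let $b(r)$ be the largest number of vertices in a ball of radius $r$. The hypercube and the de Bruijn graph have vertex set $\{0,1\}^d$. The latter has an arc from $x_1\dots x_d$ to $x_2\dots x_{d+1}$ for each word $x_1\dots x_{d+1}$. We forget directions, delete loops and merge parallel edges, so each edge comes from at most two arcs.

**Blocking.** An edge set $S$ *blocks* $(s,t)$ if it meets every path of $P(s,t)$. If $S$ blocks every pair of a permutation demand $M$, then $|M|$ units of flow must cross $S$. Hence
$$|M|\le K_{\mathbb R}(\mathcal P)\,|S|. \tag{1}$$
Taking $S=E$ and a cyclic permutation gives
$$K_{\mathbb R}(\mathcal P)\,\Delta\ge2. \tag{2}$$

**Tail Bound and Rounding.** A sum $N$ of independent indicators has $\mathbb E e^N\le e^{(e-1)\mathbb EN}$, so
$$\Pr[N\ge2\,\mathbb EN+x]\le e^{-x}. \tag{3}$$
Randomized rounding [RT87], with (3) and a union bound over the edges, gives
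$$\mathrm{cong}_{\mathbb Z}(\mathcal P,M)\le2\,\mathrm{cong}_{\mathbb R}(\mathcal P,M)+\ln(2m). \tag{4}$$

**Other Conventions.** We write $S+e$ for $S\cup\{e\}$ and $[k]$ for $\{1,\dots,k\}$. The norm $\|\cdot\|$ is Euclidean, and $\log$ has base 2.

## 5 A Lower Bound for Every Network

We prove one statement that covers both Theorem 2.2 and the sharper bound for hypercubes.

**Definition 5.1 (Growth Scale).** A real number $\Lambda\ge1$ is a *growth scale* of $G$ if $b(r)\le n^{\sqrt{r/\Lambda}}$ for all integers $r\ge0$.

**Theorem 5.2.** If $G$ has maximum degree $\Delta$ and growth scale $\Lambda$, then every $\alpha$-sparse path system $\mathcal P$ on $G$ satisfies
$$K_{\mathbb R}(\mathcal P)\,\Delta=\Omega\big(\Lambda\,(n/\Lambda^2)^{1/(\alpha+1)}\big).$$

For the proof, fix $\mathcal P$ and put $K=K_{\mathbb R}(\mathcal P)$ and $X=K\Delta$.

### 5.1 Technical Overview

**The Single-Path Case.** Suppose $\alpha=1$. By (1) and König's theorem, the pairs routed through any edge are covered by at most $K$ sources and destinations. So each edge of the $(s,t)$-path names $s$ or $t$ in its cover. At some vertex, the path switches from naming $s$ to naming $t$. Each vertex is the switching point of $O(X^2)$ pairs, which gives $n^2=O(nX^2)$.

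**Idea: Stable Covers.** For larger $\alpha$, we assign to every edge set $S$ a fractional cover of the pairs that $S$ blocks. We arrange that adding one edge to $S$ noticeably changes the cover at only about $K$ endpoints.

**Idea: Blocking One Path at a Time.** Start from a random edge set of density about $1/X$. Its cover is small, so many pairs $(s,t)$ are far from being covered. For such a pair, add one edge from each of its paths, always choosing an edge that barely changes the cover at $s$ and $t$. This cannot succeed for all $\alpha$ paths, since the pair would end up blocked but not covered. So the process gets stuck on some path. By the single-path argument, only about $nX^2$ pairs can be stuck at any given set.

**Idea: Hiding the Added Edges.** Different pairs get stuck at different sets. However, adding one edge increases the probability of any particular set by a factor of only $O(X)$, and at most $\alpha-1$ edges are added. Up to factors that depend on $\alpha$, this gives $n^2\le X^{\alpha-1}\cdot nX^2$. Choosing each added edge at random from many candidates lowers the cost of hiding it and yields the factors of $\Lambda$.

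### 5.2 Structure of the Proof

The first lemma provides the covers.

**Lemma 5.3 (Stable Covers).** There are vectors $z_S=(x_S,y_S)\in[0,1]^V\times[0,1]^V$, one for each $S\subseteq E$, such that

1. $x_S(s)+y_S(t)\ge1$ whenever $S$ blocks $(s,t)$;
2. $\|z_S\|^2\le K|S|$;
3. $\|z_{S+e}-z_S\|^2\le K$ for every edge $e$.

The second is the switching argument.

**Lemma 5.4 (Switching).** For each edge $e$, let $A(e),B(e)\subseteq V$ have size at most $k$. Call $e$ *neutral* for $(s,t)$ if $s\notin A(e)$ and $t\notin B(e)$. For every integer $r\geq 1$, at most $n(1+k\Delta)^2\,b(r-1)$ pairs $(s,t)$ are joined by a simple path with fewer than $r$ neutral edges.

Together they give the main inequality.

**Lemma 5.5 (Main Lemma).** For all positive integers $r_1,\dots,r_\alpha$,
$$\frac n4\le(17\alpha^2X)^2\sum_{i=1}^{\alpha}b(r_i-1)\prod_{j<i}\Big(1+\frac{16X}{r_j}\Big).$$

Setting every $r_i=1$ already gives $X=\Omega(n^{1/(\alpha+1)})$. Section 5.4 makes a better choice.

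### 5.3 Proving the Main Lemma

*Proof of Lemma 5.3.* For a permutation demand $M$, let $\tau_S(M)$ be the least number of edges that must be added to $S$ to block every pair of $M$. By (1),
$$|M|-K\tau_S(M)\le K|S|. \tag{5}$$

Let $\mu$ be a distribution over permutation demands, where the empty demand is allowed. Define $z(\mu)=(x,y)$ by letting $x(s)$ be the probability that $s$ is a source of $M\sim\mu$, and $y(t)$ the probability that $t$ is a destination. Put
$$\Phi_S(\mu)=\mathbb E_{M\sim\mu}\big[\,|M|-K\tau_S(M)\,\big]-\tfrac12\|z(\mu)\|^2 .$$
Let $\mu_S$ maximize this continuous function on the simplex, and set $z_S=z(\mu_S)$.

The map $\mu\mapsto z(\mu)$ is linear. So for every $\mu$ and $\varepsilon\in(0,1)$,
$$\Phi_S\big((1-\varepsilon)\mu_S+\varepsilon\mu\big)=(1-\varepsilon)\Phi_S(\mu_S)+\varepsilon\Phi_S(\mu)+\tfrac12\varepsilon(1-\varepsilon)\|z(\mu)-z_S\|^2 .$$
The left side is at most $\Phi_S(\mu_S)$. Rearranging, dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives
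$$\tfrac12\|z(\mu)-z_S\|^2\le\Phi_S(\mu_S)-\Phi_S(\mu). \tag{6}$$

*Property 1.* Suppose that $S$ blocks $(s,t)$ and $x_S(s)+y_S(t)<1$. Then some $M$ in the support of $\mu_S$ has neither $s$ as a source nor $t$ as a destination. The set $M'=M\cup\{(s,t)\}$ is a permutation demand, and $\tau_S(M')=\tau_S(M)$. Moving mass $\varepsilon$ from $M$ to $M'$ changes $\Phi_S$ by
$$\varepsilon\big(1-x_S(s)-y_S(t)\big)-\varepsilon^2 .$$
This is positive for small $\varepsilon$, a contradiction.

*Property 2.* Apply (6) to the point mass on the empty demand, for which $z$ and $\Phi_S$ vanish. With (5), this gives $\frac12\|z_S\|^2\le\Phi_S(\mu_S)\le K|S|-\frac12\|z_S\|^2$.

*Property 3.* Since $0\le\tau_S-\tau_{S+e}\le1$, the function $g=\Phi_{S+e}-\Phi_S$ takes values in $[0,K]$. Apply (6) to $S$ with $\mu=\mu_{S+e}$, and to $S+e$ with $\mu=\mu_S$. The sum of the two inequalities is
$$\|z_{S+e}-z_S\|^2\le g(\mu_{S+e})-g(\mu_S)\le K. \qquad\blacksquare$$

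*Proof of Lemma 5.4.* For a vertex $v$, let $A(v)=\{v\}\cup\bigcup_{e\ni v}A(e)$, and define $B(v)$ in the same way. Both sets have size at most $1+k\Delta$.

Let $s=v_0,\dots,v_l=t$ be a simple path with fewer than $r$ neutral edges. Let $i$ be the last index with $s\in A(v_i)$, and let $j$ be the first index with $j\ge i$ and $t\in B(v_j)$. Both exist, because $s\in A(v_0)$ and $t\in B(v_l)$. For $i\le c<j$ we have $s\notin A(v_{c+1})$ and $t\notin B(v_c)$, so the edge $v_cv_{c+1}$ is neutral. Hence $j-i\le r-1$.

Thus $(s,t)\in A(v)\times B(w)$ for some vertices $v,w$ at distance at most $r-1$. There are at most $n\,b(r-1)$ choices of $(v,w)$. ∎

*Proof of Lemma 5.5.* Take the covers of Lemma 5.3. For $S\subseteq E$ and $e\in E$, define
$$A_S(e)=\Big\{s: x_{S+e}(s)-x_S(s)\ge\tfrac1{4\alpha}\Big\},\qquad B_S(e)=\Big\{t: y_{S+e}(t)-y_S(t)\ge\tfrac1{4\alpha}\Big\}.$$
By Property 3, these sets have size at most $16\alpha^2K$. Call an edge *$S$-neutral* for a pair if it is neutral with respect to these sets. Call a pair *$(S,r)$-critical* if it is joined by a simple path with fewer than $r$ such edges. By Lemma 5.4 and (2), for every $S$,
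$$\#\{(S,r)\text{-critical pairs}\}\le n\,(17\alpha^2X)^2\,b(r-1). \tag{7}$$

**The initial set.** Let $S_0$ contain each edge independently with probability $p=1/(16X)$, and let $\pi$ be its distribution. By Property 2,
$$\mathbb E\|z_{S_0}\|^2\le Kpm\le n/32 .$$
Call a pair $s\ne t$ *free* if $x_{S_0}(s)+y_{S_0}(t)\le\frac12$. A pair that is not free has $x_{S_0}(s)^2+y_{S_0}(t)^2>\frac18$, so there are at most $8n\|z_{S_0}\|^2$ such pairs. Therefore
$$\mathbb E\,\#\{\text{free pairs}\}\ge n(n-1)-n^2/4\ge n^2/4. \tag{8}$$

**The process.** Fix $(s,t)$ and list $P(s,t)$ as $P_1,\dots,P_\alpha$, with repetitions if necessary. If the pair is free, perform the following step for $i=1,\dots,\alpha$.

- If $P_i$ meets $S_{i-1}$, set $S_i=S_{i-1}$.
- Otherwise, if $P_i$ has at least $r_i$ edges that are $S_{i-1}$-neutral for $(s,t)$, pick one such edge $e$ uniformly at random and set $S_i=S_{i-1}+e$.
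- Otherwise, stop. We say the process is *stuck at step $i$*.

Each step raises $x(s)+y(t)$ by less than $1/(2\alpha)$. If all steps were completed, then $S_\alpha$ would block $(s,t)$ while $x_{S_\alpha}(s)+y_{S_\alpha}(t)<1$. This contradicts Property 1, so every free pair gets stuck.

**The distribution of the sets.** Let $q_i(S)$ be the probability that the pair is free and the process completes $i$ steps with $S_i=S$. We claim that
$$q_i(S)\le\Gamma_i\,\pi(S),\qquad\text{where }\ \Gamma_i=\prod_{j\le i}\Big(1+\frac1{p\,r_j}\Big). \tag{9}$$
This is clear for $i=0$. Step $i$ can end in $S$ in two ways. Either $S_{i-1}=S$, or an edge $e$ was added. In the second case $e$ is the *only* edge of $S$ on $P_i$, so it is determined by $S$. Given $S_{i-1}=S\setminus\{e\}$, this edge is picked with probability at most $1/r_i$. Since $\pi(S\setminus\{e\})\le\pi(S)/p$, induction gives
$$q_i(S)\le\Gamma_{i-1}\pi(S)+\frac{\Gamma_{i-1}\pi(S)}{p\,r_i},$$
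which proves (9).

**Counting.** If the process is stuck at step $i$, then $(s,t)$ is $(S_{i-1},r_i)$-critical. By (9),
$$\Pr[(s,t)\text{ is free}]\le\sum_{i=1}^\alpha\Gamma_{i-1}\Pr_{S\sim\pi}\big[(s,t)\text{ is }(S,r_i)\text{-critical}\big].$$
Neither $\pi$ nor $\Gamma_{i-1}$ depends on the pair. Sum over all pairs, apply (7) and (8), and divide by $n$. ∎

### 5.4 Finishing the Proof

*Proof of Theorem 5.2.* Let $Y=(n/\Lambda^2)^{1/(\alpha+1)}$ and $Z=X/\Lambda$. We must show that $Z=\Omega(Y)$.

We have $b(\lfloor\Lambda/4\rfloor)\le\sqrt n$. So in a uniformly random permutation, the expected total distance between sources and destinations is at least $(n-\sqrt n)\Lambda/4\ge n\Lambda/16$. This total never exceeds $Km\le Xn/2$. Hence $Z\ge1/8$.

We may therefore assume that $Y$ exceeds a large absolute constant, and in particular that $Y\ge4000^2$. Then $n\ge Y^2$ is also large. From $2\le b(1)\le n^{1/\sqrt\Lambda}$ we get $\Lambda\le\log^2n$. Thus $\Lambda^2\le\sqrt n$ and $Y\ge n^{1/(4\alpha)}$.

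Choose
$$r_j=1+\Big\lfloor\Lambda\Big(\frac{\alpha-j}{8\alpha}\Big)^2\Big\rfloor .$$
By the growth condition,
$$b(r_j-1)\le n^{(\alpha-j)/(8\alpha)}\le Y^{(\alpha-j)/2}\le(Y/4000)^{\alpha-j}.$$
For $j<\alpha$, let $\gamma_j=(8\alpha/(\alpha-j))^2\ge64$. Then $r_j\ge\Lambda/\gamma_j$, and so $1+16X/r_j\le17\gamma_jZ$. Moreover,
$$\prod_{j<\alpha}\gamma_j=\Big(8^{\alpha-1}\frac{\alpha^\alpha}{\alpha!}\Big)^2\le(8e)^{2\alpha}\le473^\alpha .$$
Substituting into Lemma 5.5 and multiplying by $4/\Lambda^2$ gives
$$Y^{\alpha+1}\le4\alpha^4\,473^\alpha\sum_{i=1}^\alpha(Y/4000)^{\alpha-i}(17Z)^{i+1}.$$
If $17Z\le Y/4000$, this implies $4000^{\alpha+1}\le4\alpha^5\,473^\alpha\le8^{\alpha+1}473^\alpha$, which is false. Hence $Z=\Omega(Y)$. ∎

*Proof of Theorem 2.2.* Let $\Lambda=\log_{\Delta+1}n\ge1$. We have $b(r)\le\min\{n,(\Delta+1)^r\}=n^{\min\{1,r/\Lambda\}}$, so $\Lambda$ is a growth scale and Theorem 5.2 applies. The second claim follows from $\Lambda^{1-2/(\alpha+1)}\ge1$. ∎

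*Proof of the lower bounds in Theorem 2.3.* For the de Bruijn graph, use Theorem 2.2 with $\Delta\le4$. For the hypercube we may assume $d\ge4$, by (2). For $u\ge1$ we have $1+\ln u\le(2/\sqrt e)\sqrt u\le(2\ln2)\sqrt u$. Taking $u=d/r$ shows that, for $1\le r\le d$,
$$b(r)\le(ed/r)^r\le2^{2\sqrt{rd}}=n^{\sqrt{4r/d}}.$$
So $d/4$ is a growth scale. Apply Theorem 5.2 with $\Delta=d$. ∎

*Proof of Corollary 2.4.* Every permutation has an integral routing of congestion $O(1)$ on the hypercube, obtained by projecting a routing of the Beneš network [Ben65]. On a bounded-degree expander it has one of congestion $O(\log n)$, by [LR99] and (4). The lower bounds on $K_{\mathbb R}$ are $\Omega(F)$ and $\Omega(F\log n)$, respectively. Finally, $F\le\log^{O(1)}n$ forces $\alpha=\Omega(\log n/\log\log n)$. ∎

## 6 A Lower Bound for Independent Sampling

We first find a small edge set that meets a well-spread part of the flow of $R$. Independence then forces this set to block a permutation demand of linear size.

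*Proof of Theorem 2.5.* Let $T=n^{1/\alpha}\le\sqrt n$. By (2) we may assume $T\ge64$. Put
$$D=\frac{64n}{T}\le n,\qquad k=\frac{T}{128\Delta}.$$
For a path $P$ from $s$ to $t$, write $R(P)=\Pr[R(s,t)=P]$. For a nonnegative weighting $f$ of paths, let $|f|$ be its total weight. The *$f$-load* of a source is the weight of the paths that start there. The $f$-load of a destination is the weight of the paths that end there.

**Finding the edge set.** We construct a set $S$ of at most $n/k$ edges and a weighting $f\le R$ of paths that meet $S$, such that $|f|\ge nD/16$ and all $f$-loads are at most $2D$.

Start with $S=\emptyset$ and $f=0$, and repeat the following while $|f|<nD/16$. Call a pair *active* if its source and its destination both have $f$-load less than $D$. For each edge $e$, choose a weighting $f_e\le R-f$ of maximum total weight, subject to two conditions: it uses only paths through $e$ that join active pairs, and all $f_e$-loads are at most $D$. We claim that some edge has $|f_e|\ge kD$.

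Suppose not. Let $A(e)$ and $B(e)$ be the sources and destinations whose $f_e$-load equals $D$. Each set has size less than $k$. If a path $P$ joins an active pair and contains an edge $e$ that is neutral for this pair, then $f_e(P)=R(P)-f(P)$ by maximality. By Lemma 5.4 with $r=1$, at most $n(1+k\Delta)^2$ pairs have a path with no neutral edge. So the total weight of $R-f$ on active pairs is at most
$$n(1+k\Delta)^2+mkD\le n^2/8+n^2/4 .$$
On the other hand, fewer than $n/16$ sources and fewer than $n/16$ destinations have $f$-load at least $D$. The same total is therefore at least $n(n-1)-n^2/8-nD/16>3n^2/8$. This contradiction proves the claim.

Add such an edge $e$ to $S$, and add $f_e$ to $f$. All $f$-loads remain at most $2D$. The construction ends after at most $\lceil n/(16k)\rceil\le n/k$ rounds.

**Finding the demand.** Let $\eta(s,t)$ be the probability that $R(s,t)$ meets $S$, with $\eta(s,s)=0$. Fix $A,B\subseteq V$ of size at most $n/128$. Then
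$$\sum_{s\notin A,\ t\notin B}\eta(s,t)\ge|f|-2D(|A|+|B|)\ge\frac{nD}{32}=\frac{2n^2}{T}.$$
By convexity, the sum of $\eta(s,t)^\alpha$ over these pairs is at least $n^2(2/T)^\alpha\ge4n$. In the sample, $S$ blocks each pair independently with probability $\eta(s,t)^\alpha$. So it blocks none of these pairs with probability at most $e^{-4n}$.

There are at most $4^n$ choices of $(A,B)$. With probability at least $1-2^{-n}$, each choice leaves a blocked pair with $s\notin A$ and $t\notin B$. In that case, a maximal permutation demand of blocked pairs has more than $n/128$ pairs. By (1), $K_{\mathbb R}(\mathcal P)\ge k/128=2^{-14}\,n^{1/\alpha}/\Delta$. ∎

## 7 A Lower Bound for Completion Time

We join two stars by routes of $J$ different lengths, where longer routes are more plentiful. Each length has demands for which the longer routes are too slow and the shorter ones too few. A competitive path system must therefore spend paths on every length separately.

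*Proof of Theorem 2.6.* Let $J=\lfloor\sqrt\alpha\rfloor+1\ge2$ and $q=\lfloor n^{1/(2J-1)}/8\rfloor$. We prove a ratio of at least $q/15$. We may assume $q\ge2$, since otherwise the claimed bound is a constant, and a single adjacent pair gives ratio at least $1/2$ in any graph.

**The graph.** Take two stars with $N=4J^2(2q)^{2J-1}$ leaves each. For each $j\in[J]$, join their centers by $k_j=4Jq^j$ paths of length $2q^{j-1}$, called the *routes of class $j$*. All routes are internally disjoint. The graph has at most $10J^2(2q)^{2J-1}\le(8q)^{2J-1}\le n$ vertices. Pad it to $n$ vertices with extra leaves, which play no further role. A simple path from a left leaf to a right leaf uses exactly one route.

**The demand.** Fix an $\alpha$-sparse system $\mathcal P$ and let $\beta_j=2(J-j)$. Since
$$\sum_{j\in[J]}(\beta_j+1)=J^2>\alpha,$$
every left-right pair has a class $j$ in which it uses at most $\beta_j$ routes. Fix a class $j$ for which this holds for at least $N^2/J$ pairs.

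Choose a uniformly random set $U$ of $k_j/q$ routes of class $j$. Because $|U|\ge4J\ge2\beta_j$, any given set of at most $\beta_j$ such routes lies in $U$ with probability at least $(2q)^{-\beta_j}$. So for some $U$, at least $N^2(2q)^{-\beta_j}/J$ pairs have all their class-$j$ routes in $U$.

These pairs form a bipartite graph of maximum degree at most $N$. By König's theorem, it has a matching of size at least $N(2q)^{-\beta_j}/J\ge4Jq^{2j-1}$. Let $M$ consist of exactly $4Jq^{2j-1}$ pairs of this matching.

**The costs.** Spreading $M$ evenly over all routes of class $j$ gives an integral routing with congestion $q^{j-1}$ and dilation $2q^{j-1}+2$. Its completion time is at most $5q^{j-1}$.

Now consider any routing of $M$ on $\mathcal P$. If it uses a class above $j$, its dilation is at least $2q^j$. Otherwise it uses only $U$ and the classes below $j$, which contain at most
$$4Jq^{j-1}+\sum_{i<j}4Jq^i\le12Jq^{j-1}$$
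routes in total. Its congestion is then at least $q^j/3$. In both cases the ratio is at least $q/15$. ∎

## 8 Matching Upper Bounds

We now prove the upper bounds of Theorem 2.3. Each source picks $\alpha$ random intermediate vertices once. From each of them, its paths branch out according to the bits of the destination. Destinations with a common prefix then share their $\alpha$ partial paths, which leaves the adversary far fewer distinct choices than an independent sample does.

### 8.1 Sampling Trees of Paths

**Definition 8.1 (Tree Scheme).** A *tree scheme* consists of a finite rooted tree, a node $u(t)$ for each destination $t$, and a distribution over *labelings* for each source $s$. A labeling $\varphi$ assigns to every node $u$ a multiset $\varphi(u)$ of edges of $G$. Let $W_\varphi(u)$ be the multiset sum of the labels from the root to $u$, inclusive. Write $\mathbb E_s$ for expectation over the labeling of $s$, and $\#_e$ for the multiplicity of $e$. The scheme has *parameters* $(h,C,L)$, where $h\ge1$, if

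- $|W_\varphi(u)|\le h$ for all labelings and nodes;
- $\sum_{(s,t)\in M}\mathbb E_s\big[\#_eW_\varphi(u(t))\big]\le C$ for every edge $e$ and permutation demand $M$;
- $\sum_s\sum_u\mathbb E_s\big[\#_e\varphi(u)\big]\le L$ for every edge $e$.

Thus $C$ bounds the expected load of one permutation, and $L$ bounds the expected load of all the trees together.

**Lemma 8.2.** Consider a tree scheme with parameters $(h,C,L)$, an integer $\alpha\ge1$ and a real $\kappa\ge1$. One can fix $\alpha$ labelings for each source $s$, with multisets $W_{s,1},\dots,W_{s,\alpha}$, so that the following holds. For every permutation demand $M$, each pair $(s,t)\in M$ can split one unit among $W_{s,1}(u(t)),\dots,W_{s,\alpha}(u(t))$ so that every edge has load
$$O\big(\kappa C+\alpha\kappa^{1-\alpha}L+h\log^2n\big).$$

*Proof.* Sample all labelings independently, and call those of one source its *copies*. For a length function $\ell:E\to\mathbb R_{\ge0}$, let $\ell_{s,i}(u)$ be the total length of $W_{s,i}(u)$, and let $\bar\ell_s(u)$ be its expectation. Both are nondecreasing along paths from the root.

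**Fixing the sample.** For an integer length function $w:E\to\mathbb Z_{\ge0}$, call a source $s$ *$w$-bad* if some node $u$ satisfies
$$\kappa\,\bar w_s(u)\le h\qquad\text{and}\qquad\min_i w_{s,i}(u)\ge3h .$$
Let $N(w)$ be the number of $w$-bad sources, and let $\nu(w)=\mathbb EN(w)$. The sources are independent, $N(0)=0$, and at most $m^k$ functions have $\|w\|_1=k$. By (3), with probability at least $1-\sum_{k\ge1}4^{-k}>0$,
$$N(w)\le2\nu(w)+\|w\|_1\ln(4m)\qquad\text{for all }w. \tag{10}$$
Fix a sample with this property.

**Duality.** Fix $M$ and a length function with $\|\ell\|_1=1$, and put $\lambda(s,t)=\min_i\ell_{s,i}(u(t))\le h$. By the minimax theorem, it suffices to bound $\sum_{(s,t)\in M}\lambda(s,t)$.

Let $I$ be the set of numbers $2^j$, $j\in\mathbb Z$, in $[h/n,h]$. For $\theta\in I$, put $w^\theta(e)=\lfloor h\ell(e)/\theta\rfloor$. Every multiset $W$ of at most $h$ edges satisfies
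$$\frac h\theta\,\ell(W)-h\le w^\theta(W)\le\frac h\theta\,\ell(W). \tag{11}$$

Pairs with $\lambda(s,t)\le8\kappa\bar\ell_s(u(t))$ contribute at most $8\kappa C$ to the sum. Pairs with $\lambda(s,t)\le8h/n$ contribute at most $8h$. For any other pair, choose $\theta\in I$ with $4\theta\le\lambda(s,t)<8\theta$. Then $\kappa\bar\ell_s(u(t))<\theta$, so by (11) the node $u(t)$ shows that $s$ is $w^\theta$-bad.

The sources of $M$ are distinct, and $\theta\|w^\theta\|_1\le h$. By (10), these remaining pairs contribute at most
$$\sum_{\theta\in I}8\theta N(w^\theta)\le16\sum_{\theta\in I}\theta\,\nu(w^\theta)+8h\ln(4m)(1+\log n).$$
It remains to prove that
$$\sum_{\theta\in I}\theta\,\nu(w^\theta)\le\alpha\kappa^{1-\alpha}L. \tag{12}$$

**Bounding the expectations.** Inequality (12) concerns only $\ell$ and the distributions, so the probabilities below refer to a fresh sample. Say that copy $i$ of $s$ *crosses* a level $\xi>0$ at $u$ if
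$$\ell_{s,i}(u^-)<\xi\le\ell_{s,i}(u),$$
where $u^-$ is the parent of $u$. At the root, the left-hand term is $0$.

Suppose that $s$ is $w^\theta$-bad with witness $u$, and let $\xi\in[2\theta,3\theta]$. By (11), all copies have $\ell$-length at least $\xi$ at $u$. Let $v$ be the first node on the path from the root to $u$ where this holds. Then:

- some copy crosses $\xi$ at $v$;
- every other copy $i'$ has $w^\theta_{s,i'}(v)\ge h$, by (11);
- $\kappa\,\bar w^\theta_s(v)\le h$, by monotonicity.

The third condition does not depend on the sample. At any node that satisfies it, Markov's inequality shows that a given copy has $w^\theta$-length at least $h$ with probability at most $1/\kappa$. The copies are independent. A union bound over $v$ and over the crossing copy gives
$$\Pr[s\text{ is }w^\theta\text{-bad}]\le\alpha\kappa^{1-\alpha}\sum_v\Pr[\text{copy 1 of $s$ crosses }\xi\text{ at }v].$$

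Integrate over $\xi\in[2\theta,3\theta]$, and sum over $s$ and $\theta\in I$. These intervals are disjoint. The levels that a labeling $\varphi$ crosses at $v$ form an interval of length $\ell(\varphi(v))$. Hence
$$\sum_{\theta\in I}\theta\,\nu(w^\theta)\le\alpha\kappa^{1-\alpha}\sum_s\sum_v\mathbb E_s\big[\ell(\varphi(v))\big]\le\alpha\kappa^{1-\alpha}L. \qquad\blacksquare$$

### 8.2 Hypercubes and de Bruijn Graphs

We may assume $d\ge16$, so that $F\ge n^{1/(4\alpha)}\ge1$. By (4), it suffices to bound $K_{\mathbb R}$. Both constructions use an integer $k\le d$, chosen later. The tree consists of the binary strings of length at most $d-k$, ordered by prefix. The node $u(t)$ is the prefix of $t$ of length $d-k$.

On the hypercube, let $Q_u$ be the subcube of vertices with prefix $u$. The next lemma handles the last part of each path. It is proved in Appendix A.

**Lemma 8.3.** Let $1\le k\le d$. There are connected subgraphs $H_t\subseteq Q_{u(t)}$, one for each vertex $t$, such that

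- $H_t$ contains $t$, and every vertex of $Q_{u(t)}$ is in $H_t$ or adjacent to a vertex of $H_t$;
- every edge lies in $O(2^k/k^2+\log n)$ of these subgraphs.

*Proof of the upper bound in Theorem 2.3(1).* A source $s$ draws a uniformly random vertex $\rho$. Let $\rho[u]$ be $\rho$ with its first $|u|$ bits replaced by $u$. This vertex is uniform in $Q_u$. Define the labels as follows.

- The root gets the path from $s$ to $\rho$ that corrects the bits from left to right.
- Every other node $u$ gets the edge from $\rho[u^-]$ to $\rho[u]$, if these vertices differ.
- Every leaf $u$ also gets all $k$ edges of $Q_u$ at $\rho[u]$.

We can take $h=2d$. To compute $C$ and $L$, fix an edge $e$ in coordinate $j$.

In each direction, $2^{j-1}$ sources can use $e$ in their root label, each with probability $2^{-j}$. This contributes at most $1$ to $C$ and to $L$.

If $j\le d-k$, then $e$ can label only two other nodes, the length-$j$ prefixes of its endpoints. It labels each with probability $2^{-(d-j+1)}$, and each is a prefix of $2^{d-j}$ destinations. This contributes at most $1$ to $C$ and at most $n/2^k$ to $L$.

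If $j>d-k$, then $e$ lies in one leaf subcube, and it is incident to $\rho[u]$ there with probability $2/2^k$. This contributes at most $2$ to $C$ and $2n/2^k$ to $L$.

So the scheme has parameters $(2d,\,3,\,3n/2^k)$. Fix the labelings given by Lemma 8.2. The edges of $W_{s,i}(u(t))$ connect $s$ to a vertex of $Q_{u(t)}$ and to all its neighbors in that subcube. One of these vertices lies in $H_t$. Hence $W_{s,i}(u(t))\cup H_t$ contains a simple $(s,t)$-path, which we take as the $i$th path of $P(s,t)$. The destinations of a permutation demand are distinct, so Lemmas 8.2 and 8.3 give
$$K_{\mathbb R}(\mathcal P)=O\Big(\kappa+\alpha\kappa^{1-\alpha}\frac n{2^k}+\frac{2^k}{k^2}+d^3\Big).$$

Set $\kappa=2F$, and let $k$ be the least integer $k\ge4$ with $2^k/k^2\ge F$. Then $k\le d$ and $2^k/k^2\le2F$. Also $k\ge\log F\ge d/(4\alpha)$. Since $n=d^2F^{\alpha+1}$,
$$\alpha\kappa^{1-\alpha}\frac n{2^k}\le\alpha(2F)^{1-\alpha}\,\frac{d^2F^{\alpha+1}}{k^2F}\le16\alpha^32^{1-\alpha}F=O(F).$$
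Thus $K_{\mathbb R}(\mathcal P)=O(F+d^3)$. ∎

*Proof of the upper bound in Theorem 2.3(2).* A source $s$ again draws a uniformly random vertex $\rho$. Its walk to $t$ first shifts in the $d$ bits of $\rho$ and then the $d$ bits of $t$. Label the root with the walk from $s$ to $\rho$. Label a node $u$ of length $j\geq 1$ with the arc $\rho_j\dots\rho_d\,u$, which is step $j$ of the second half of the walk. Loops are omitted. Again $h=2d$.

Fix an arc. In step $j$ of the first half, it can be used by $2^{j-1}$ sources, each with probability $2^{-j}$. Among the nodes of length $j$ it can label only one, with probability $2^{-(d-j+1)}$, and that node is a prefix of $2^{d-j}$ destinations. Summing over $j$, and over the at most two arcs of an edge, gives $C=2d$ and $L=d+2n/2^k$.

The last $k$ steps are not covered by the labels. In step $j>d-k$ of the second half, a given arc can serve only $2^{d-j}$ destinations, whatever $\rho$ is. These steps therefore add at most $2\cdot2^k$ to the load of an edge.

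Apply Lemma 8.2 and shorten the resulting walks to simple paths. Then
$$K_{\mathbb R}(\mathcal P)=O\Big(\kappa d+\alpha\kappa^{1-\alpha}\Big(d+\frac n{2^k}\Big)+2^k+d^3\Big).$$
Take $\kappa=2F$ and $k=\lceil\log(dF)\rceil\le d$. Then $n/2^k\le dF^\alpha$, and the bound becomes $O(dF+d^3)$. ∎

## A Deferred Proof

*Proof of Lemma 8.3.* We first build one small dominating tree in the $k$-dimensional cube. Let $k'\le k$ be the largest integer of the form $2^j-1$. The vertices whose first $k'$ bits form a Hamming codeword are a dominating set of size $2^k/(k'+1)\le2^{k+1}/k$.

We connect this set by a standard argument [DM82]. If a dominating set of a connected graph induces a disconnected subgraph, then two of its components are within distance three. They can be merged by adding at most two vertices. Repeating this gives a connected dominating set with at most $6\cdot2^k/k$ vertices. Let $H$ be a spanning tree of that set.

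For each $t$, independently, place in $Q_{u(t)}$ the image of $H$ under a uniformly random automorphism of the cube. The cube is edge-transitive and has $k2^{k-1}$ edges, so a given edge lies in this image with probability at most $12/k^2$. Each subcube has $2^k$ destinations. By (3) and a union bound, there is an outcome in which every edge lies in at most $24\cdot2^k/k^2+\ln(2m)$ images.

If $t$ is not in its image, attach it by one edge, which is possible by domination. Let $H_t$ be the resulting tree. Each edge is used for at most two such attachments. ∎
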